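\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rd}{\,\mathrm{d}}

\title{A Short Proof of Uncontrollability for Smooth Linear Ensemble Systems over Multi-dimensional Parameterization Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
X.~Chen proved that a real-analytic linear ensemble system is never $\mathrm{L}^p$-controllable, for $2\le p\le\infty$, when its parameterization space has nonempty interior in $\R^d$ with $d\ge2$. We give a short proof that uses the Cayley--Hamilton theorem, one determinant, and integration by parts. It covers all $1\le p\le\infty$. In place of analyticity, it needs only $4m-2$ continuous derivatives near one interior point, where $m$ is the number of control inputs.
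\end{abstract}

\section{Introduction and Main Result}

In ensemble control, one input has to steer a whole family of systems at once. We consider families of linear time-invariant systems indexed by a compact set $\Sigma\subset\R^d$, called the \emph{parameterization space}. Whether such a family can be controllable depends strongly on $d$. The purpose of this paper is to explain that dependence by an elementary dimension count.

\subsection{Controllability in one dimension}

The standard example is the scalar ensemble
\begin{equation}\label{eq:example}
\dot x(t,\sigma)=\sigma x(t,\sigma)+u(t),\qquad \sigma\in\Sigma .
\end{equation}
The functions of $\sigma$ that can be approximately reached from zero are the limits of polynomials. For $\Sigma=[0,1]$, the Weierstrass theorem therefore makes \eqref{eq:example} uniformly controllable. Criteria for more general one-parameter families can be found in \cite{HS,LQ,SH,DS}.

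\subsection{The obstruction in multi-dimensions}

If $\Sigma$ is instead the closed unit disk in $\C$, then limits of polynomials satisfy the Cauchy--Riemann equation in its interior, and \eqref{eq:example} is not controllable. Sch\"onlein and Helmke \cite{SH} showed, under additional assumptions, that uniform controllability allows at most two parameters. Dirr and Sch\"onlein \cite{DS} ruled it out for single-input systems over planar sets with interior points. See also Danhane, Loh\'eac, and Jungers \cite{DLJ} on obstructions to uniform controllability.

Chen \cite{Chen} settled the real-analytic case for all state dimensions, all numbers of inputs, and all $2\le p\le\infty$. His is the only earlier proof of the full statement that we know. It selects analytic branches of eigenvalues and eigenspaces, reduces to scalar systems, and uses the rank theorem to arrive at a normal form over a disk. It then constructs a function orthogonal to the controllable subspace by means of Fourier series, orthogonal polynomials, and Laurent series on annuli.

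We need none of these reductions or expansions. We show directly that every sufficiently smooth ensemble with $d\ge2$ has its own analogue of the Cauchy--Riemann equation. Suppose that there are $n$ states and $m$ inputs, and consider derivatives of order less than $N$ at one point. By the Cayley--Hamilton theorem, the Taylor data of the columns of all the matrices $A^kB$ span a space of dimension at most $nmN$. The Taylor data of arbitrary functions span a space of dimension at least $nN(N+1)/2$. For $N=2m$ the second number is larger, and this forces a differential equation.

The ingredients have familiar origins. Truncating the sequence $A^kB$ by Cayley--Hamilton is the argument behind the Kalman rank condition. Obtaining a differential equation from two competing dimension counts is the method of Lipshitz \cite[Lemma~3]{Lip} for D-finite power series. Writing the equation as a determinant is the classical Wronskian construction. As in \cite{Chen}, we work near a point where a rank is maximal, and we obtain an annihilating function from an underdetermined linear system. No result of the cited papers is used in our proof.

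\subsection{Main results}

Let $\F$ be $\R$ or $\C$, let $\Sigma\subset\R^d$ be compact, and let $n,m\ge1$. Given continuous functions $A:\Sigma\to\F^{n\times n}$ and $B:\Sigma\to\F^{n\times m}$, consider
\begin{equation}\label{eq:model}
\dot x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma .
\end{equation}
Following \cite{Chen}, we call $\chi(t):=x(t,\cdot)$ the \emph{profile} at time $t$. The profile space $\mathrm{X}^p$ is the Lebesgue space $\mathrm{L}^p(\Sigma,\F^n)$ if $1\le p<\infty$, and $\mathrm{C}^0(\Sigma,\F^n)$ with the supremum norm if $p=\infty$.

\begin{definition}
System \eqref{eq:model} is \textbf{$\mathrm{L}^p$-controllable} if, whenever $\chi(0),\hat\chi\in\mathrm{X}^p$ and $\epsilon>0$ are given, some $T>0$ and some integrable $u:[0,T]\to\F^m$ achieve $\|\chi(T)-\hat\chi\|_{\mathrm{L}^p}<\epsilon$.
\end{definition}

\begin{theorem}\label{thm:main}
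Let $d\ge2$. Suppose that $\Sigma$ contains a nonempty open subset $\Omega$ of $\R^d$ on which $A$ and $B$ are of class $\mathrm{C}^{4m-2}$. Then system \eqref{eq:model} is not $\mathrm{L}^p$-controllable for any $1\le p\le\infty$.
\end{theorem}

If $A$ and $B$ are real-analytic at an interior point of $\Sigma$, then they are $\mathrm{C}^\infty$ on a ball around it. Hence Theorem~\ref{thm:main} contains \cite[Theorem~1.1]{Chen}. We will deduce it from a statement about approximation.

\begin{definition}
Let $V$ be the $\F$-linear span of the columns of $A^kB$, $k\ge0$. Its closure in $\mathrm{X}^p$ is the \textbf{controllable subspace} $\mathcal{L}^p(A,B)$.
\end{definition}

\begin{theorem}\label{thm:approx}
Under the hypotheses of Theorem~\ref{thm:main}, there is a polynomial map $h:\R^d\to\F^n$ such that $h|_\Sigma\notin\mathcal{L}^p(A,B)$ for every $1\le p\le\infty$.
\end{theorem}

\subsection{Organization of the paper}

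Section~\ref{sec:prelim} recalls a standard fact about reachable profiles and introduces jets. Section~\ref{sec:annihilator}, the core of the argument, constructs a function that annihilates $V$. Both theorems are deduced in Section~\ref{sec:proof}.

\subsection{Notations}

The columns of $B$ are $b_1,\dots,b_m$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_d)$ of nonnegative integers, $\partial^\alpha$ is the corresponding partial derivative in $\sigma$, and $|\alpha|$ is its order. The symbol $\top$ denotes transposition without complex conjugation. All spans and dimensions are over $\F$.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Reachable profiles}

We need only the easy half of Triggiani's controllability criterion \cite{Tri}, and we include its proof.

\begin{lemma}\label{lem:reach}
If $\chi(0)=0$, then $\chi(T)\in\mathcal{L}^p(A,B)$ for all $T>0$, all integrable $u$, and all $1\le p\le\infty$.
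\end{lemma}

\begin{proof}
Variation of constants gives
\[
\chi(T)=\int_0^T e^{(T-t)A}Bu(t)\rd t=\sum_{k=0}^\infty A^kB\int_0^T\frac{(T-t)^k}{k!}\,u(t)\rd t .
\]
The partial sums belong to $V$. Since $A$ and $B$ are bounded, the series converges uniformly on the compact set $\Sigma$, and hence in $\mathrm{X}^p$.
\end{proof}

\subsection{Jets}

Let $\Omega\subset\R^d$ be open, with $d\ge2$. The \emph{jet} of $f\in\mathrm{C}^{2m-1}(\Omega,\F^n)$ at $\sigma$ is the column vector
\[
Jf(\sigma):=\big(\partial^\alpha f(\sigma)\big)_{|\alpha|<2m}\in\F^D,
\]
where $D$ is $n$ times the number of multi-indices with $|\alpha|<2m$. The first two variables alone supply $1+2+\dots+2m=m(2m+1)$ such multi-indices, so
\begin{equation}\label{eq:count}
D\ge nm(2m+1)>2nm^2 .
\end{equation}
This is our only use of the hypothesis $d\ge2$.

Any vector $(w_\alpha)_{|\alpha|<2m}\in\F^D$ is the jet, at any prescribed point $\sigma_0$, of a polynomial map, namely $\sum_\alpha w_\alpha(\sigma-\sigma_0)^\alpha/\alpha!$.

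\section{Annihilating Functions}\label{sec:annihilator}

Throughout this section, $\Omega$ is as in Theorem~\ref{thm:main}, and elements of $V$ are regarded as functions on $\Omega$. We prove the following.

\begin{theorem}\label{thm:annihilator}
Under the hypotheses of Theorem~\ref{thm:main}, there are a continuous, compactly supported $g:\Omega\to\F^n$ and a polynomial map $h:\R^d\to\F^n$ such that
\[
\int_\Omega g^\top f\rd\sigma=0\quad\text{for all } f\in V,
\qquad\text{and}\qquad
\int_\Omega g^\top h\rd\sigma\ne0 .
\]
\end{theorem}

\noindent\emph{Outline of proof:} At no point do the jets of $V$ fill $\F^D$. A determinant turns this into a nonzero differential operator that vanishes on $V$. We obtain $g$ by applying the transpose of that operator to a test function.

\subsection{Dimension bound}

For $\tau\in\Omega$, let $V_\tau:=\{Jf(\tau)\mid f\in V\}$, a subspace of $\F^D$.

\begin{lemma}\label{lem:dim}
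For every $\tau\in\Omega$, we have $\dim V_\tau\le 2nm^2$.
\end{lemma}

\begin{proof}
Fix $\tau$, and let $\Delta(s):=\det(sI-A(\tau))\in\F[s]$. By the Cayley--Hamilton theorem, the matrix function $M(\sigma):=\Delta(A(\sigma))$ vanishes at $\sigma=\tau$.

Each $f\in V$ has the form $\sum_{i=1}^m q_i(A)b_i$ with $q_i\in\F[s]$. Division with remainder gives $q_i=\Delta^{2m}\tilde q_i+\rho_i$ with $\deg\rho_i<2nm$. Thus
\[
f=M^{2m}\tilde f+\sum_{i=1}^m\rho_i(A)b_i,
\qquad\text{where } \tilde f:=\sum_{i=1}^m\tilde q_i(A)b_i .
\]
By the product rule, a derivative of $M^{2m}\tilde f$ of order less than $2m$ is a sum of products, each containing an undifferentiated factor $M$. Hence $J(M^{2m}\tilde f)(\tau)=0$. It follows that $V_\tau$ is spanned by the $2nm^2$ vectors $J(A^kb_i)(\tau)$ with $0\le k<2nm$ and $1\le i\le m$.
\end{proof}

\subsection{A differential equation}

\begin{lemma}\label{lem:operator}
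There are a differential operator
\begin{equation}\label{eq:operator}
Lf=\sum_{|\alpha|<2m}c_\alpha^\top\,\partial^\alpha f,
\qquad c_\alpha\in\mathrm{C}^{2m-1}(\Omega,\F^n),
\end{equation}
and a polynomial map $h$ such that $Lf\equiv0$ for all $f\in V$, while $Lh\not\equiv0$.
\end{lemma}

\begin{proof}
Choose $\sigma_0\in\Omega$ at which $r:=\dim V_{\sigma_0}$ is largest. By Lemma~\ref{lem:dim} and \eqref{eq:count}, $r<D$. Choose $f_1,\dots,f_r\in V$ whose jets at $\sigma_0$ form a basis of $V_{\sigma_0}$, and complete these jets to a basis of $\F^D$ with constant vectors $v_{r+1},\dots,v_D$. Define
\begin{equation}\label{eq:det}
Lf(\sigma):=\det\big[\,Jf_1(\sigma),\dots,Jf_r(\sigma),\ v_{r+1},\dots,v_{D-1},\ Jf(\sigma)\,\big],
\end{equation}
where either of the first two groups of columns may be empty.

Expansion along the last column puts $L$ in the form \eqref{eq:operator}. Its coefficients are polynomials in the entries of $Jf_1,\dots,Jf_r$. They are $\mathrm{C}^{2m-1}$, because the $f_j$ are $\mathrm{C}^{4m-2}$ and $J$ takes at most $2m-1$ derivatives.

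Let $f\in V$ and $\sigma\in\Omega$. The $r+1$ columns $Jf_1(\sigma),\dots,Jf_r(\sigma),Jf(\sigma)$ lie in $V_\sigma$, which has dimension at most $r$. So $Lf(\sigma)=0$.

Finally, take a polynomial map $h$ with $Jh(\sigma_0)=v_D$. For $f=h$ and $\sigma=\sigma_0$, the columns in \eqref{eq:det} form a basis of $\F^D$. So $Lh(\sigma_0)\ne0$.
\end{proof}

As an illustration, take system \eqref{eq:example} over the disk, with $\sigma=\sigma_1+\mathrm{i}\sigma_2$. Here $D=3$ and $r=2$. The choice $f_1=1$, $f_2=\sigma$ gives
\[
Lf=\det\begin{bmatrix}1&\sigma&f\\0&1&\partial_1f\\0&\mathrm{i}&\partial_2f\end{bmatrix}=\partial_2f-\mathrm{i}\,\partial_1f ,
\]
so that $Lf=0$ is exactly the Cauchy--Riemann equation.

\subsection{Proof of Theorem~\ref{thm:annihilator}}

Let $L$ and $h$ be given by Lemma~\ref{lem:operator}. Since $Lh$ is continuous and not identically zero, there is a smooth, compactly supported $\varphi:\Omega\to\R$ with $\int_\Omega\varphi\,Lh\rd\sigma\ne0$. Set
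\[
g:=\sum_{|\alpha|<2m}(-1)^{|\alpha|}\,\partial^\alpha(\varphi c_\alpha).
\]
This function is continuous and has compact support in $\Omega$. Integration by parts gives
\[
\int_\Omega g^\top f\rd\sigma=\int_\Omega\varphi\,Lf\rd\sigma
\qquad\text{for all } f\in\mathrm{C}^{2m-1}(\Omega,\F^n).
\]
The right-hand side is zero for $f\in V$ and nonzero for $f=h$. \qed

\section{Proofs of the Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $g$ and $h$ from Theorem~\ref{thm:annihilator}. Since $g$ is bounded and $\Omega$ has finite measure, the linear functional $f\mapsto\int_\Omega g^\top f\rd\sigma$ is continuous on $\mathrm{X}^p$ for every $1\le p\le\infty$. It vanishes on $V$, hence on the closure $\mathcal{L}^p(A,B)$, and it does not vanish at $h|_\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\chi(0):=0$ and $\hat\chi:=h|_\Sigma\in\mathrm{X}^p$. By Theorem~\ref{thm:approx}, the distance $\epsilon$ from $\hat\chi$ to the closed subspace $\mathcal{L}^p(A,B)$ is positive. By Lemma~\ref{lem:reach}, $\|\chi(T)-\hat\chi\|_{\mathrm{L}^p}\ge\epsilon$ for every $T>0$ and every integrable input.
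\end{proof}

\section{Conclusions}

Chen's theorem comes down to a comparison of growth rates. The dimension of the Taylor data that finitely many inputs generate at a point grows at most linearly with the order. With two or more parameters, the dimension of all Taylor data grows at least quadratically. This comparison treats real and complex systems, all state dimensions, and all $1\le p\le\infty$ at once, provided that $A$ and $B$ are $\mathrm{C}^{4m-2}$ near an interior point of $\Sigma$. We do not claim that the order $4m-2$ is optimal.

\end{document}
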